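# STEPSIZES AND WORST-CASE COMPLEXITY OF THE GLOBALIZED LP-NEWTON METHOD FOR AFFINE COMPLEMENTARITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the linesearch of the globalized LP-Newton method can jam on the Hadamard product reformulation of an affine system with $r$ complementarity conditions. For Armijo parameter at most $3/4$ and backtracking factor $\theta$, we prove that any $r+1$ consecutive stepsizes add up to at least $\theta^2/2$, whatever the data. We deduce R-linear convergence from a full neighborhood of every solution, without regularity assumptions. For $P_*(\kappa)$ problems with feasible iterates and an initial level set of diameter at most one, the residual is halved within $O(r^{3/2}\sqrt{1+\kappa})$ iterations. For $\kappa\le r$, this order is attained for a suitable choice of the subproblem solutions.

**Key words.** LP-Newton method; linear complementarity problems; Armijo linesearch; iteration complexity; singular solutions.

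**AMS subject classifications.** 90C33, 49M15, 65K05, 90C60

**1. Introduction.** We study the constrained equation

$$F(z)=0,\quad z\in\Omega,\qquad\text{where }F(z):=(a(z),\,c(z)\circ d(z)).\tag{1.1}$$

Here $a:\mathbb R^n\to\mathbb R^{n_a}$ and $c,d:\mathbb R^n\to\mathbb R^r$ are affine, $\circ$ is the Hadamard product, and $\Omega$ is a nonempty polyhedron on which $c\ge0$ and $d\ge0$. This setting covers linear complementarity problems. It also covers Karush–Kuhn–Tucker (KKT) systems of quadratic programs, and of generalized Nash equilibrium problems with quadratic costs and affine constraints.

The LP-Newton method is due to Facchinei, Fischer and Herrich [5]. Fischer, Herrich, Izmailov and Solodov [6] globalized it by an Armijo linesearch for the residual $\|F(\cdot)\|_\infty$. They proved stationarity of accumulation points, and local quadratic convergence under a Lipschitzian error bound. In their experiments with the product reformulation, the method compared favorably in iteration counts with a hybrid based on potential reduction.

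Unlike potential reduction, the method has no device that keeps the products $c_i(z)d_i(z)$ balanced, and its iterates may lie on the boundary of $\Omega$. The usual lower estimate for Armijo stepsizes depends on the data and vanishes with the residual. Moreover, the error bound can fail at solutions that violate strict complementarity. We therefore ask: *can the linesearch jam on* (1.1), *and how many iterations can it take to halve the residual?*

It turns out that the linesearch itself does the balancing. A trial step can only be rejected because of a small product, and backtracking leaves that product comparable to the residual. For the unmodified algorithm of [6], with Armijo parameter $\sigma\le3/4$ and backtracking factor $\theta$, this leads to the following results.

- Any $r+1$ consecutive stepsizes add up to at least $\theta^2/2$. No such bound holds for $r$ stepsizes.
- Within $K$ iterations, the stationarity measure of [6] drops to $O(r/K)$ times the initial residual, with a constant depending only on $\sigma$ and $\theta$.
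- The method converges R-linearly from a full neighborhood of every solution. The bound on the asymptotic rate of the residual depends only on $\sigma$ and the number of degenerate pairs at the limit.
- For feasible $P_*(\kappa)$ problems with a bounded initial level set, the residual converges globally at a linear rate. If the affine equations are included in $\Omega$ and the level set has diameter at most one, halving the residual takes $O(r^{3/2}\sqrt{1+\kappa})$ iterations. For $\kappa\le r$, some admissible runs need this many.

We know of no earlier iteration bound for this method. The closest local results concern singular solutions. In [9], the LP-Newton method is shown to converge from a special domain of starting points under a 2-regularity assumption. Acceptance of the unit stepsize by Newton's method under assumptions of this kind is studied in [10, 8]. A trust-region LP-Newton method is analyzed under Hölder metric subregularity in [1]. These papers allow nonlinear data. We require affine data, but need neither regularity nor a special domain. For the nonsmooth min-reformulation, local quadratic convergence follows from the piecewise error bound [7], but the global guarantee in [6] is weaker than for (1.1).

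For general composite problems, the standard bound for reaching $\varepsilon$-stationarity has order $\varepsilon^{-2}$ and involves Lipschitz constants [3]. Ye [16] gave a fully polynomial interior-point scheme for approximating stationary points of general linear complementarity problems, using another measure. For $P_*(\kappa)$ problems, interior-point methods halve the gap in $O((1+\kappa)\sqrt r)$ iterations [12]. Ma, Végh and Vladu [13] recently obtained the first square-root dependence on $\kappa$, with $O(r^{9/8}\sqrt{1+\kappa})$ iterations. Their bound is smaller than ours and their iterations are cheaper, so we do not improve the complexity of this problem class. We show that a plain merit-function method already has the square-root dependence, and we determine its worst-case order.

Section 2 recalls the algorithm and estimates its stepsizes. Section 3 treats arbitrary affine systems. Section 4 gives the upper and lower bounds for $P_*(\kappa)$ problems.

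Our notation is as follows. The norm $\|\cdot\|$ is the infinity-norm, $Z$ is the solution set of (1.1), and $f(z):=\|F(z)\|$. We put $p_i:=c_id_i$ and $g_i:=\sqrt{p_i}$. Each $g_i$ is nonnegative and concave on $\Omega$. When $z$ and a direction $\zeta$ are fixed, unmarked quantities refer to $z$ and the superscript $+$ refers to $z+\zeta$. The linearized products are then

$$\ell_i:=p_i(z)+p_i'(z)\zeta=c_id_i^++c_i^+d_i-c_id_i.\tag{1.2}$$

**2. The algorithm and its stepsizes.** For $z\in\Omega\setminus Z$, the substitution $t=\gamma f(z)$ turns the subproblem of [6] into the linear program

$$\begin{aligned}\text{minimize}\quad&t\\ \text{subject to}\quad&\|F(z)+F'(z)\zeta\|\le tf(z),\quad \|\zeta\|\le t,\quad z+\zeta\in\Omega.\end{aligned}\tag{2.1}$$

Its optimal value $t(z)$ lies in $(0,1]$. The descent measure of [6] is $\Delta(z)=-(1-t(z))f(z)$. It vanishes exactly when $z$ is stationary for $f$ on $\Omega$.

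---

**Algorithm 1** [6]. Fix $\sigma\in(0,3/4]$, $\theta\in(0,1)$ and $z^0\in\Omega$. For $k=0,1,\dots$:

1. Stop if $f(z^k)=0$.
2. Take any solution $(\zeta^k,t_k)$ of (2.1) with $z=z^k$. Stop if $t_k=1$.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ with
$$f(z^k+\alpha\zeta^k)\le(1-\sigma\alpha(1-t_k))f(z^k).\tag{2.2}$$
4. Put $z^{k+1}:=z^k+\alpha_k\zeta^k$.

---

The algorithm is well-defined by [6, Theorem 3.1]. Our only restriction is $\sigma\le3/4$, which is in force throughout; the experiments in [6] use $\sigma=0.001$. We write $f_k:=f(z^k)$.

We say that the index $i$ *blocks* $\alpha\in(0,1]$ at iteration $k$ if $p_i(z^k+\alpha\zeta^k)$ exceeds the right-hand side of (2.2).

LEMMA 2.1. *If $\alpha\in(0,1]$ violates* (2.2), *then some index blocks $\alpha$. Every such index $i$ satisfies*

$$g_i(z^k)<\alpha t_k\sqrt{f_k},\qquad g_i(z^k+\alpha\zeta^k)>\tfrac12\sqrt{f_k},\tag{2.3}$$

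*and both $c_i$ and $d_i$ increase strictly along $\zeta^k$.*

*Proof.* We omit $k$ and put $\beta:=\alpha(1-t)\in(0,1)$. Since $a$ is affine, $\|a(z+\alpha\zeta)\|\le(1-\beta)f$. Hence (2.2) can only fail because of a product. Let $i$ block $\alpha$. The second inequality in (2.3) follows from $\sigma\beta\le3/4$.

Suppose that $w:=g_i(z)/\sqrt f$ lies in $[\alpha t,1]$. The arithmetic-geometric mean inequality and $\ell_i\le tf$ give

$$g_i(z+\alpha\zeta)\le\frac{c_i\,d_i(z+\alpha\zeta)+d_i\,c_i(z+\alpha\zeta)}{2g_i}=\frac{(2-\alpha)p_i+\alpha\ell_i}{2g_i}\le\Big(\frac{(2-\alpha)w}2+\frac{\alpha t}{2w}\Big)\sqrt f.$$

The expression in parentheses is convex in $w$. It equals $1-\beta/2$ both at $w=1$ and at $w=\alpha t/(2-\alpha)\le\alpha t$. Therefore

$$p_i(z+\alpha\zeta)\le(1-\beta/2)^2f\le(1-3\beta/4)f,$$

and $i$ does not block. This proves the first inequality in (2.3).

Finally,

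$$p_i(z+\alpha\zeta)=(1-\alpha)p_i+\alpha\ell_i+\alpha^2(c_i^+-c_i)(d_i^+-d_i).$$

The first two terms add up to at most $(1-\beta)f$, so the last term is positive. If both increments were negative, we would have $p_i(z+\alpha\zeta)\le p_i<t^2f\le(1-\beta)f$, which is impossible. □

If $\alpha_k<1$, then some index blocks $\alpha_k/\theta$. We say that this index *blocks iteration $k$*.

LEMMA 2.2. *If the same index blocks iterations $j<k$, then*

$$\alpha_kt_k>\frac{\theta^2}2\prod_{j<h<k}(1-\alpha_h).\tag{2.4}$$

*Proof.* Call the index $i$. Since $g_i$ is concave and nonnegative on $\Omega$, (2.3) gives

$$g_i(z^{j+1})\ge\theta\,g_i\big(z^j+(\alpha_j/\theta)\zeta^j\big)>\tfrac\theta2\sqrt{f_j}.$$

The full step $z^h+\zeta^h$ always belongs to $\Omega$, so likewise $g_i(z^{h+1})\ge(1-\alpha_h)g_i(z^h)$ for all $h$. On the other hand, (2.3) and $f_k\le f_j$ give $g_i(z^k)<(\alpha_k/\theta)t_k\sqrt{f_j}$. These inequalities yield (2.4). □

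THEOREM 2.1. *For any problem* (1.1) *and any run of Algorithm 1, any $r+1$ consecutive stepsizes add up to at least $\theta^2/2$.*

*Proof.* We may assume that none of these stepsizes equals one. Then each of the $r+1$ iterations is blocked, and some index blocks two of them, say $j<k$. With $S:=\sum_{j<h<k}\alpha_h$, (2.4) gives $\alpha_k>(\theta^2/2)(1-S)$. Hence $\alpha_k+S>\theta^2/2$. □

The number $r+1$ cannot be lowered, even by choosing the subproblem solutions favorably.

EXAMPLE 2.1. Fix $\varepsilon\in(0,1/8]$. Put $L_r:=3r/\varepsilon$ and $L_i:=24rL_{i+1}^2$ for $i<r$. Let

$$\Omega:=\mathbb R^r_+,\quad a(z):=1-\frac1r\sum_iz_i,\quad c_i(z):=d_i(z):=L_iz_i,\quad z^0:=0.$$

We show by induction that, for $k<r$, iteration $k$ is performed and $\alpha_k\le3/L_{k+1}$. The first $r$ stepsizes then add up to at most $\varepsilon$.

Put $i:=k+1$ and $z:=z^k$. The induction hypothesis gives $\|z\|\le1/(8L_i^2)$, so $7/8\le a(z)\le f(z)\le1$. Every feasible point of (2.1) satisfies $a(z)-t\le t$, and hence $t\ge7/16$. For such $t$ and $0\le\zeta_i\le t$, we have $0\le\ell_i\le1/64+t/4<tf(z)$. With $e^i$ the $i$th unit vector, the direction $(e^i-z)/2$ now shows that $t_k<1$.

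Every solution of (2.1) has $\zeta_i=t_k$. Otherwise, raising $\zeta_i$ to $t_k$ would preserve feasibility and give $-1/8\le a(z+\zeta)<t_kf(z)$. A short move of $\zeta$ toward $-z/2$ would then make all constraints involving $t$ strict, contradicting optimality. Now $f_{k+1}\le1$ gives $L_i\alpha_kt_k\le1$, as needed.

**3. The case of arbitrary affine systems.** In this section we assume nothing about the data in (1.1).

**3.1. Global estimates.** Theorem 2.1 turns the Armijo inequality into bounds that involve no Lipschitz constants.

COROLLARY 3.1. *Suppose that Algorithm 1 performs $K\ge r+1$ iterations, and put $W:=\lfloor K/(r+1)\rfloor$. Then*

$$\min_{k<K}|\Delta(z^k)|\le\frac{2f_0}{\sigma\theta^2W},\qquad f_K\le f_0\exp\Big(-\frac{\sigma\theta^2W}2\min_{k<K}(1-t_k)\Big).\tag{3.1}$$

*Proof.* By (2.2), $\sigma\alpha_k|\Delta(z^k)|\le f_k-f_{k+1}$ and $f_{k+1}\le f_k\exp(-\sigma\alpha_k(1-t_k))$. By Theorem 2.1, $\sum_{k<K}\alpha_k\ge\theta^2W/2$. □

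**3.2. Local linear convergence.** We extend $t(\cdot)$ by zero on $Z$. The next lemma takes the place of the error bound. Its proof uses a step that goes about halfway to a solution, as the Newton step does at a double root.

LEMMA 3.1. *For every closed ball $B$ there exist $C,\varrho>0$ such that $t(z)\le Cf(z)^\varrho$ on $\Omega\cap B$.*

*Proof.* We first show that $t(\cdot)$ is continuous relative to $\Omega$ at each $\bar z\in Z$. Put $A:=F'(\bar z)$ and $h:=z-\bar z$. There is a symmetric bilinear mapping $Q$ with

$$F(z)=Ah+Q(h,h),\qquad F'(z)\zeta=A\zeta+2Q(h,\zeta).$$

The components of $Ah$ are those of $a(z)$ and the numbers $c_i(\bar z)d_i(z)+d_i(\bar z)c_i(z)$. Since $c_i(\bar z)d_i(\bar z)=0$, we have $\|Ah\|\le2f(z)$ for $z\in\Omega$ near $\bar z$. By Hoffman's error bound for linear systems [11], there is $e$ with

$$z+e\in\Omega,\qquad A(h+e)=0,\qquad\|e\|=O(f(z)).$$

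Take $\zeta:=(e-h)/2$. Then $z+\zeta$ is the midpoint of $\bar z$ and $z+e$, so it lies in $\Omega$. Moreover, $A\zeta=-Ah$, and hence

$$F(z)+F'(z)\zeta=Q(h,e)=O(\|h\|f(z)),\qquad\|\zeta\|=O(\|h\|).$$

Thus $t(z)=O(\|z-\bar z\|)$.

On $\Omega\setminus Z$, the function $t(\cdot)$ is continuous by [6, Lemma 3.1]. It is semialgebraic by the Tarski–Seidenberg theorem. The Łojasiewicz inequality [2, Corollary 2.6.7] states that if $f$ and $t$ are continuous semialgebraic functions on a compact semialgebraic set, and $f^{-1}(0)\subset t^{-1}(0)$, then some positive power of $|t|$ is bounded by a multiple of $|f|$. This completes the proof. □

THEOREM 3.1. *Let $\bar z$ be any solution of* (1.1). *If an iterate of Algorithm 1 is sufficiently close to $\bar z$, then the algorithm either stops at a solution or converges R-linearly to some $\hat z\in Z$.*

*In the latter case, let $r_0$ be the number of indices with $c_i(\hat z)=d_i(\hat z)=0$. Then eventually any $r_0+1$ consecutive iterations include a unit step, and*

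$$\limsup_{k\to\infty}f_k^{1/k}\le(1-\sigma)^{1/(r_0+1)}.\tag{3.2}$$

*Proof.* Renumber the iterate in question as $z^0$, and apply Lemma 3.1 to the unit ball $B$ around $\bar z$. We may assume that $Cf_0^\varrho\le1/2$. As long as the iterates stay in $B$, we have $t_k\le1/2$. So the algorithm can only stop at a solution, and (3.1) gives

$$\|z^{k+1}-z^k\|\le t_k\le Cf_0^\varrho\exp\Big(-\frac{\varrho\sigma\theta^2}4\Big\lfloor\frac k{r+1}\Big\rfloor\Big).$$

These bounds have sum $O(f_0^\varrho)$. If $z^0$ is close enough to $\bar z$, induction shows that the iterates never leave $B$. An infinite sequence therefore converges R-linearly to some $\hat z\in Z$, and $t_k\to0$.

Suppose that $c_i(\hat z)>0$ and that $i$ blocks some $\alpha$ at iteration $k$. By (2.3), $p_i(z^k)\le t_kf_k$. Then (1.2) gives $c_i(z^k)d_i(z^k+\zeta^k)\le2t_kf_k$, and hence $c_i(z^k)d_i(z^k+\alpha\zeta^k)\le2t_kf_k$. For large $k$ we also have $c_i(z^k+\alpha\zeta^k)\le2c_i(z^k)$, so

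$$p_i(z^k+\alpha\zeta^k)\le4t_kf_k<f_k/4,$$

contradicting (2.3). The case $d_i(\hat z)>0$ is symmetric. Thus only the $r_0$ degenerate indices can block late iterations.

If $r_0=0$, all late steps are unit steps. Otherwise, suppose that $r_0+1$ consecutive late stepsizes are all at most $\theta$. Some index then blocks two of these iterations, $j<k$, and (2.4) gives $t_k>\theta^2(1-\theta)^{r_0}/2$. This is false for large $k$. Finally, (3.2) follows from (2.2) and $t_k\to0$. □

Superlinear convergence cannot be asserted here. For $F(z)=z^2$ and $\Omega=\mathbb R_+$, the direction is $\zeta=-z/(2+z)$.

**4. The case of sufficient problems.** Now let $z=(y,u)$, where $y=(x,\lambda)\in\mathbb R^{n_a-r}\times\mathbb R^r$ and $u\in\mathbb R^r$, and let

$$a(z):=My+q-(0,u),\qquad c(z):=\lambda,\qquad d(z):=u.\tag{4.1}$$

We assume that $M$ is a $P_*(\kappa)$-matrix [12]. With $\omega:=1+4\kappa$ and $\varphi(s):=\max\{s,\omega s\}$, this means that $\sum_i\varphi(h_i(Mh)_i)\ge0$ for all $h$. The value $\kappa=0$ corresponds to monotone problems, and the union of these classes is the class of sufficient matrices [15]. The function $\varphi$ is increasing, and $\varphi(\pi-\rho)\le\omega\pi-\rho$ for $\pi,\rho\ge0$. Hence

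$$h_i(Mh)_i\le\pi_i-\rho_i\ \text{ and }\ \pi_i,\rho_i\ge0\ \text{ for all }i\quad\Longrightarrow\quad\sum_i\rho_i\le\omega\sum_i\pi_i.\tag{4.2}$$

We consider two choices of $\Omega$:

$$\Omega_1:=\{z\mid\lambda\ge0,\ u\ge0\},\qquad\Omega_0:=\{z\in\Omega_1\mid a(z)=0\}.$$

The first is the one used in [6, Section 5]. The second keeps the iterates feasible. We assume that $\Omega_0\ne\emptyset$, and denote by $D$ the diameter of the level set $\{z\in\Omega\mid f(z)\le f_0\}$.

REMARK 4.1. The diameter $D$ is finite if $M$ is a $P$-matrix, and also if $\Omega=\Omega_0$ and $Z$ is nonempty and bounded. Indeed, normalizing an unbounded sequence in the level set gives $\tilde z\in\Omega_1\setminus\{0\}$ with $M\tilde y=(0,\tilde u)$ and $\tilde\lambda\circ\tilde u=0$. This is impossible for a $P$-matrix. If $z^*\in Z$, then (4.2) gives $\langle\lambda,u^*\rangle+\langle\lambda^*,u\rangle\le\omega rf(z)$ on $\Omega_0$. So for $\Omega=\Omega_0$ we obtain $\langle\tilde\lambda,u^*\rangle+\langle\lambda^*,\tilde u\rangle=0$, and $Z$ contains the ray $z^*+\mathbb R_+\tilde z$.

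**4.1. Upper bound.** In view of (3.1), we need to bound $1-t(z)$ from below at all points of the level set, including badly centered points and boundary points. Fix $z\in\Omega_1$ and $\eta\in(0,1)$, and define curves $\Gamma_i\subset\mathbb R_+^2$ as follows.

- If $p_i(z)=0$, then $\Gamma_i$ is the union of the two nonnegative half-axes.
- If $p_i(z)>0$, then $\Gamma_i$ consists of the segment
$$\{(\lambda_i^+,u_i^+)\ge0\mid\lambda_i^+/\lambda_i+u_i^+/u_i=2-\eta\}\tag{4.3}$$
and the parts of the two half-axes beyond its endpoints.

Let $\Gamma$ be the set of all $z^+$ with $(\lambda_i^+,u_i^+)\in\Gamma_i$ for every $i$. Note that $p_i(z^+)\le p_i(z)$ on $\Gamma$.

LEMMA 4.1. *If $M$ is a $P_*(\kappa)$-matrix, then $a(\Gamma)=a(\Omega_1)$.*

*Proof.* Following Minty [14], we parametrize $\Gamma$ by $w:=y^+-(0,u^+)\in\mathbb R^{n_a}$. Then $y^+=J(w)$, where each $J_i$ is a nondecreasing, 1-Lipschitz function of $w_i$. For $\varepsilon>0$, put

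$$H(w):=a(z^+)+\varepsilon y^+=(M+\varepsilon I)J(w)+w-J(w)+q.$$

For any $w$ and $\tilde w$, there is a diagonal matrix $\Theta$ with diagonal entries in $[0,1]$ such that

$$H(w)-H(\tilde w)=\big((M+\varepsilon I)\Theta+I-\Theta\big)(w-\tilde w).$$

If this matrix annihilates $e$, then $h:=\Theta e$ satisfies $h_i(Mh)_i\le-\varepsilon h_i^2$ for all $i$. By (4.2), $h=0$, and therefore $e=0$. These matrices thus form a compact set of nonsingular matrices, so $H$ is injective and has closed range. The range is also open, by invariance of domain. Hence $H$ is onto.

Let $\bar z\in\Omega_1$. By surjectivity, there is $z^+\in\Gamma$ with $a(z^+)=a(\bar z)-\varepsilon h$, where $h:=y^+-\bar y$. Thus $Mh=(0,u^+-\bar u)-\varepsilon h$. With $C:=f(z)+f(\bar z)$, we have

$$(\lambda_i^+-\bar\lambda_i)(u_i^+-\bar u_i)\le p_i(z^+)+p_i(\bar z)\le C.$$

So $h_i(Mh)_i\le C-\varepsilon h_i^2$ for all $i$, and (4.2) gives $\varepsilon\|h\|_2^2\le\omega n_aC$. It follows that $\varepsilon h\to0$ as $\varepsilon\to0$, so $a(\bar z)$ lies in the closure of $a(\Gamma)$. The set $a(\Gamma)$ is a finite union of polyhedra, and hence is closed. The reverse inclusion is obvious. □

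THEOREM 4.1. *Consider* (4.1) *with a $P_*(\kappa)$-matrix $M$. Suppose that $\Omega_0\ne\emptyset$ and $D<\infty$, and put*

$$\eta:=\frac1{2\sqrt{\omega r}}\ \text{ if }\Omega=\Omega_0,\qquad\eta:=\frac1{2\sqrt{\omega r}+4\omega n_aD}\ \text{ if }\Omega=\Omega_1.$$

*Then Algorithm 1 either stops at a solution or converges R-linearly to one, and all its iterates satisfy*

$$f_k\le f_0\exp\Big(-\frac{\sigma\theta^2\eta}{2(1+D)}\Big\lfloor\frac k{r+1}\Big\rfloor\Big).\tag{4.4}$$

*Proof.* Let $z\notin Z$ belong to the level set, and write $f:=f(z)$. The convex set $a(\Omega_1)$ contains $0$ and $a(z)$. By Lemma 4.1, there is $z^+\in\Gamma$ with $a(z^+)=(1-\eta)a(z)$. For either choice of $\Omega$, the point $z^+$ belongs to the level set. Hence $\zeta:=z^+-z$ satisfies $\|\zeta\|\le D$.

Put $\delta_i:=(\lambda_i^+-\lambda_i)(u_i^+-u_i)=p_i(z^+)-\ell_i$. If $p_i(z)>0$ and $(\lambda_i^+,u_i^+)$ lies on the segment (4.3), then

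$$\ell_i=(1-\eta)p_i(z),\qquad\delta_i\le\eta^2f/4.$$

Let $E$ be the set of the remaining indices. For $i\in E$ we have $p_i(z^+)=0$ and $\ell_i=-\delta_i\ge0$.

As in interior-point analyses [12], we bound the negative $\delta_i$ by means of the positive ones. For $h:=y^+-y$, we have $Mh=(0,u^+-u)-\eta a(z)$. So (4.2) gives

$$\sum_{i\in E}\ell_i\le\omega\Big(\frac{r\eta^2f}4+\eta n_aD\|a(z)\|\Big)\le\frac f{16}+\frac f4\le(1-\eta)f.$$

Consequently, $\|F(z)+F'(z)\zeta\|\le(1-\eta)f$.

By convexity, the direction $\zeta/(1+D)$ is feasible in (2.1) with $t=1-\eta/(1+D)$. Therefore $1-t(z)\ge\eta/(1+D)$. This excludes a stop in step 2, and (4.4) follows from (3.1). An infinite sequence of iterates is bounded and has $f_k\to0$. It thus accumulates at a solution, and Theorem 3.1 applies. □

Some dependence on the scale is unavoidable, since all steps have length at most one. For $\Omega=\Omega_0$, multiplying $q$ and $z^0$ by a positive number multiplies $D$ by the same number. The condition $D\le1$ below is therefore a normalization.

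COROLLARY 4.1. *Under the assumptions of Theorem 4.1, let $\Omega=\Omega_0$ and $D\le1$. From any iterate, Algorithm 1 halves the residual within*

$$(r+1)\Big\lceil\frac{6\sqrt{(1+4\kappa)r}}{\sigma\theta^2}\Big\rceil$$

*iterations.*

**4.2. Lower bound.** We now show that the order in Corollary 4.1 is attained. The construction repeats one constraint many times, a device borrowed from lower bounds for interior-point methods [4].

THEOREM 4.2. *There are absolute constants $r_*$ and $c_*>0$ with the following property. For all $r\ge r_*$ and $\kappa\in[0,r]$, there exist a problem* (4.1) *with a $P_*(\kappa)$-matrix and $\Omega=\Omega_0$, and a starting point with $D\le1$, such that Algorithm 1, with a suitable choice of solutions in step 2, satisfies*

$$f_k>f_0/2\qquad\text{for all }k\le c_*r^{3/2}\sqrt{1+\kappa}.$$

*For $\kappa=0$, the problem is the KKT system of a convex quadratic program.*

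*Proof.* Put

$$m:=\lfloor\sqrt{\omega r}/20\rfloor,\quad N:=\lceil40m^2/\omega\rceil,\quad\chi:=40m^2/N\in[1,\omega],\quad N_1:=r-2m-N.$$

For large $r$, we have $m\ge300$ and $N_1\ge r/2$.

*Step 1: the problem.* Consider the following convex program in $s\in\mathbb R$, $v\in\mathbb R^m$ and $\xi\in\mathbb R^{N_1}$:

$$\begin{aligned}\text{minimize}\quad&40\sum_jv_j+\tfrac12\|\xi\|_2^2\\ \text{subject to}\quad&v_j-s+j\ge0,\ \ v_j\ge0\ \ (j=1,\dots,m),\quad\chi s\ge0\ \ (N\text{ copies}),\quad\xi\ge0.\end{aligned}$$

Its KKT system has the form (4.1) with a monotone matrix. We divide the $N$ rows corresponding to $\chi s\ge0$ by $\chi$. The resulting matrix is a $P_*(\kappa)$-matrix, because $\varphi(b)\ge b$ and $\varphi(b/\chi)\ge b$ for all real $b$.

On $\Omega_0$, the complementary pairs are

$$(\lambda_j,u_j),\quad(\mu_j,v_j),\quad(\nu_i,s),\quad(\xi_h,\xi_h),$$

where $j\le m$, $i\le N$ and $h\le N_1$. From now on, $\lambda$ and $u$ refer only to the first group. All variables are nonnegative, and

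$$\lambda_j+\mu_j=40,\qquad v_j-u_j=s-j,\qquad\chi\sum_i\nu_i=\Lambda:=\sum_j\lambda_j.$$

We call the variables other than $\xi$ the *base*. The starting point is

$$s=m,\quad\lambda_j=40,\quad\mu_j=u_j=0,\quad v_j=m-j,\quad\nu_i=1/m,\quad\xi=0,$$

so that $f_0=1$.

The level set is bounded. This is clear for $\lambda,\mu,\nu,\xi$. If $s\ge2$, then $v_1\ge1$, so $\lambda_1\ge39$ and $39s\le\Lambda s\le\chi N$. Finally, $\min\{u_j,v_j\}\le1/20$.

We multiply $q$ and $z^0$ by $1/R$, where $R\ge2r$ is large enough to give $D\le1$. We continue to use the unscaled variables. In them, the only effect of the scaling is that the second constraint in (2.1) becomes $\|\zeta\|\le Rt$.

*Step 2: the base moves slowly.* Let $z\in\Omega_0$ satisfy

$$f:=f(z)\le1,\qquad0.95m\le s\le m.\tag{4.5}$$

Let $z^+\in\Omega_0$ be any point whose linearized products are at most $tf$, where $t\le1$. By (1.2), every pair satisfies $c_id_i^+\le2$ and $c_i^+d_i\le2$.

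For $j\le s-1$ we have $v_j\ge1$, so $\lambda_j\ge39$ and $\lambda_j^+\ge38$. For $j=\lfloor s\rfloor-1$, we get $j-s^+\le u_j^+\le2/39$. Hence

$$s^+\ge s-3,\qquad\Lambda^+\ge38(s-2).\tag{4.6}$$

Adding the linearized products of the $N$ pairs $(\nu_i,s)$, we obtain

$$tf\ge\frac{\Lambda^+s-\Lambda(s-s^+)}{\chi N}\ge\frac{38s(s-2)-120m}{40m^2}\ge\frac56.\tag{4.7}$$

In particular, $f\ge5/6$ and $t\ge5/6$.

We also have $39s^+\le\Lambda s^+\le2\chi N$ and $\min\{u_j^+,v_j^+\}\le1/10$. So the base part of $z^+-z$ is bounded independently of $z$ and $R$. After increasing $R$, it automatically satisfies the second constraint of the subproblem.

From now on, let $t$ be the optimal value of the subproblem at $z$. Let $P$ be the nonempty polytope of feasible base parts of $z^+$ whose linearized products lie in $[-tf,tf]$. Any point of $P$ gives a solution of the subproblem when combined with any $\xi^+\ge0$ such that

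$$|2\xi_h\xi_h^+-\xi_h^2|\le tf,\qquad|\xi_h^+-\xi_h|\le Rt\qquad\text{for all }h.\tag{4.8}$$

We shall use two consequences of (1.2). First, $\ell_i$ is nondecreasing in $c_i^+$ and $d_i^+$. Second, $\ell_i\ge-f/2\ge-tf$ whenever $c_i^+\ge c_i/2$ or $d_i^+\ge d_i/2$. Since $s^+\ge s/2$, whenever we lower some $\lambda_j^+$ we can lower all $\nu_i^+$ proportionally without violating their constraints.

*Step 3: $P$ contains a point with $s^+\le s$.* Take a point of $P$ with $s^+>s$, and replace $s^+$ by $s$. We restore feasibility for each $j$ separately, omitting this index. We have $v^+>u^++v-u$. Replace $v^+$ and $u^+$ by

$$\hat v:=\min\{v^+,\ \max\{u^++v-u,\ v/2\}\},\qquad\hat u:=\hat v+u-v\ge u^+.$$

Either $\hat v=v^+$ or $v/2\le\hat v<v^+$. So both bounds for the pair $(\mu,v)$ remain valid, as does the lower bound for $(\lambda,u)$. If $\hat u=u^+$, we are done.

Otherwise $\hat v\le v/2$. Then $\hat u\le u-v/2$, and in particular $v\le2u$. The linearized product of $(\lambda,u)$ is now at most $\lambda^+u$, which is at most $tf$ if $\lambda^+\le t\lambda$. If $\lambda^+>t\lambda$, we lower $\lambda^+$ to $t\lambda$ and raise $\mu^+$ accordingly. Both bounds for $(\lambda,u)$ then hold. Since $t\ge5/6$, the linearized product of $(\mu,v)$ satisfies

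$$0\le\mu\hat v+(1-t)\lambda v\le f/2+2(1-t)f\le tf.$$

*Step 4: a base direction that never blocks.* Among the points of $P$ with $s^+\le s$, choose one that minimizes $\sum_j(v_j^++\lambda_j^+)$. Then

$$u_j^+>u_j\quad\Longrightarrow\quad v_j^+\le v_j/2,\tag{4.9}$$

since otherwise we could lower $u_j^+$ and $v_j^+$ by the same small amount and stay in $P$.

If $v_j^+>v_j$, then $s^+\le s$ gives $u_j^+>u_j$, contradicting (4.9). Thus $v_j^+\le v_j$.

Suppose that $u_j^+>u_j$ and $\lambda_j^+>\lambda_j$. Replace $(\lambda_j^+,\mu_j^+)$ by $(\lambda_j,\mu_j)$. The bounds for $(\lambda_j,u_j)$ remain valid. By (4.9), the linearized product of $(\mu_j,v_j)$ becomes $\mu_jv_j^+\in[0,f/2]$. This contradicts minimality.

Hence no base pair has both coordinates strictly increasing. By Lemma 2.1, no base pair blocks any stepsize.

*Step 5: the run.* We always choose the base direction as in Step 4. The variables $\xi$ are moved in cycles of $N_1+2$ iterations, each starting from $\xi=0$.

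- In iteration $h=1,\dots,N_1$ of a cycle, we have $\xi_h=0$. Take $\xi_h^+:=R/2$, and $\xi_i^+:=\xi_i/2$ for $i\ne h$. This satisfies (4.8). Since the next residual is at most one, the accepted stepsize is at most $2/R\le1/r$.
- In the next iteration, take $\xi^+:=\xi/2$. By Lemma 2.1, the unit step is accepted. Afterwards, $\xi_h^2\le1/4$ for all $h$.
- In the last iteration, take $\xi^+:=0$. This satisfies (4.8) by (4.7), and the unit step is accepted again.

The stepsizes of one cycle add up to at most $3$. By (4.6), $s$ decreases by at most $9$ per cycle, and it never increases. Therefore (4.5) holds throughout the first $\lfloor m/180\rfloor$ cycles. During these cycles, $f_k\ge5/6$ by (4.7), and the algorithm does not stop, by Theorem 4.1. They comprise at least $(r/2)\lfloor m/180\rfloor$ iterations, which proves the theorem. □

Corollary 4.1 and Theorem 4.2 answer our question for $\Omega=\Omega_0$, $D\le1$ and $\kappa\le r$. For fixed $\sigma\le3/4$ and $\theta$, the worst-case number of iterations needed to halve the residual is $\Theta(r^{3/2}\sqrt{1+\kappa})$. The worst case here includes the choice among solutions of (2.1), which Algorithm 1 leaves open. Example 2.1 shows that no selection rule can always avoid $r$ consecutive arbitrarily short steps. We do not know whether some rule lowers the overall order.
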